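# Sharp normal approximation for U-statistics with cross-sectional dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order U-statistics of $\beta$-mixing observations indexed by an arbitrary metric space. Up to universal constants and one Lindeberg-type integral, we determine their Wasserstein distance to the normal law. The result holds at every level of degeneracy and implies the bound of Liu (2026) for degenerate statistics. On a $d$-dimensional lattice with mixing rate $r^{-\alpha}$ and $q$ moments, it weakens the requirement for a central limit theorem from $q>4$, $\alpha>16dq/(q-4)$ to $q>2$, $\alpha>2dq/(q-2)$. For dependency graphs and four moments, a second theorem raises the admissible neighbourhood size from $o(n^{1/7})$ to $o(n^{1/5})$. Both new thresholds are sharp.

## 1 Introduction

### 1.1 U-statistics

Observations on firms, households or regions are linked through geography or networks and have no natural order. For such a sample $X=(X_i)_{i\in\mathcal I}$ of size $n$, consider

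$$S_n=\sum_{i\ne k}H(X_i,X_k),\qquad s_n^2=\operatorname{Var}S_n,\qquad W_n=(S_n-ES_n)/s_n,$$

where the symmetric kernel $H$ may change with $n$. Let $Z\sim N(0,1)$. For degenerate kernels with bounded decoupled second moments, $s_n\asymp n$ and $\mathbf H_2\gtrsim1$, Liu (2026, Theorem 3.5) proved

$$d_W(W_n,Z)\lesssim\sqrt{n^2\eta_m^2\mathbf H_{4+\delta}^4\,\beta(m)^{\delta/(4+\delta)}}+\sqrt{\frac{\eta_m^7+\eta_{4m}^3}{n}}\;\mathbf H_4^2+\eta_m^2\mathbf\Gamma_{m,2}.\tag{1}$$

Here $\eta_m$ is the largest size of a ball of radius $m$, $\beta(m)$ is a mixing coefficient, $\mathbf H_q$ is an $L^q$ norm of the kernel, and $\mathbf\Gamma_{m,2}$ is a version of Hall's contraction. We know of no better bound in this setting. We improve (1) in three ways.

1. *A two-sided bound.* Theorem 3.1 gives the order of $d_W(W_n,Z)$ up to an explicit error $\Lambda$. It needs no degeneracy, no restriction on $s_n$, and only second moments. When $\Lambda\to0$, it gives a necessary and sufficient condition for asymptotic normality.
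2. *The sharp mixing rate.* Suppose $\eta_r\asymp r^d$, $\beta(r)\asymp r^{-\alpha}$ and $\mathbf H_q=O(1)$, and put $\theta=d/\alpha$. The right side of (1) can tend to zero only if $16\theta+4/q<1$. We need $2\theta+2/q<1$, and the conclusion can fail at equality.
3. *The sharp sparsity condition.* None of our bounds involves $\eta_{4m}$. For dependency graphs, Theorem 3.6 also replaces $\eta_m^7$ by $\eta_m^5$, and no smaller exponent is possible.

### 1.2 Nonlinearity and degeneracy

A degenerate U-statistic has no linear part, and it is nearly normal only when its variance is spread over many eigendirections. For independent data, Hall (1984) and de Jong (1987) gave sufficient conditions, and Döbler and Peccati (2017) gave rates. Approximation by Gaussian quadratic forms, also for independent data, is studied by Huang, Austern and Orbanz (2024), Cai and Hu (2026) and Liu, Liu, Shao, Shi and Xu (2026).

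Within a Gaussian chaos, the distance to normality has the order of the third and fourth cumulants (Biermé et al., 2012; Nourdin and Peccati, 2015). We carry this description over to mixing samples. From Nourdin and Peccati we borrow the idea of applying Stein's equation repeatedly.

### 1.3 Cross-sectional dependence

Sums of spatially or network dependent variables are treated by Bolthausen (1982), Kojevnikov, Marmer and Song (2021) and Liu and Austern (2022). Janisch and Lehéricy (2022) and Cai, Shao and Zhang (2026) give Berry–Esseen bounds under local dependence, with applications to U-statistics. Limit theorems for U-statistics of time series or clustered data include Fan and Li (1999), Leucht (2012), Giraudo (2026) and Tsyawo (2026).

Liu's proof uses a Stein coupling (Chen and Röllin, 2010) that cuts off dependence at one radius $m$. We use the maximal coupling of Goldstein (1979), which makes the radius random and handles all distances at once. The error then becomes a quantile integral, of the kind introduced for sums of stationary sequences by Doukhan, Massart and Rio (1994) and used for Wasserstein bounds by Dedecker and Rio (2008). Expanding by increasing distance goes back to Tikhomirov (1980), and our estimate for row sums is in the spirit of Dedecker (2001) and Rio (2017).

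The exponent 5 needs a separate argument, in which positivity of an exponential tilt bounds the third cumulant by fourth moments. This is a quantitative relative of Janson's (1988) use of Marcinkiewicz's theorem. We combine it with a second-order Stein expansion like that of Fang (2019) for sums.

### Overview

Section 2 describes the model and Section 3 states the results. Section 4 applies them to a specification statistic, and Section 5 concludes. All proofs are in the Appendix.

### Notations

$\tilde X$ is an independent copy of the whole sample. The distance $d_W(Y,Y')$ is the supremum of $|Eh(Y)-Eh(Y')|$ over 1-Lipschitz $h$. The quantile function of $|Y|$ is $Q_Y(u)=\inf\{t\ge0:P(|Y|>t)\le u\}$. Integrals without limits are over $(0,1)$. Constants $C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the constants in the stated hypotheses.

## 2 Model setup

### 2.1 Model for cross-sectional dependence

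The $X_i$ take values in Polish spaces, and $\mathcal I$ carries a metric $\mathbf d$ with values in $[0,\infty]$. Put $\eta_m=\max_i\#\{k:\mathbf d(i,k)\le m\}$.

The $\beta$-coefficient of two random elements is the total variation distance between their joint law and the product of their laws. For $r>0$, let $\beta(r)$ be the largest coefficient between $X_I$ and $X_J$ with $|I|\le2$ and $\mathbf d(I,J)\ge r$. This is Liu's $\beta(2,\infty,r)$. Set $\beta(0)=1$ and $\beta_{ik}=\beta(\mathbf d(i,k))$.

Geometry and mixing enter through the single nonincreasing function

$$N(u)=\max_i\#\{k:\beta_{ik}>u\},\qquad0<u<1.$$

We have $1\le N\le n$, and $N(u)\le\eta_m$ whenever $u\ge\beta(m)$.

### 2.2 Examples

**Example 2.1 (Random fields).** If $\eta_r\lesssim(1+r)^d$ and $\beta(r)\lesssim r^{-\alpha}$, then $N(u)\lesssim u^{-\theta}$ with $\theta=d/\alpha$.

**Example 2.2 (Networks).** If $\eta_r\lesssim e^{\gamma r}$ and $\beta(r)\lesssim e^{-\gamma'r}$, the same holds with $\theta=\gamma/\gamma'$.

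**Example 2.3 (Dependency graphs and clustering).** Call the sample *$m$-dependent* if $X_I$ and $X_J$ are independent whenever $\mathbf d(I,J)>m$. Then $N\le\eta_m$. Under two-way clustering on a square array, $\eta_1\approx2\sqrt n$ but $\eta_4=n$, so (1) is uninformative.

### 2.3 U-statistics kernel

We allow the kernel to depend on the pair, with $H_{ik}(x,y)=H_{ki}(y,x)$ and $H_{ii}=0$. Let $\mathbf H_q$ be the largest $L^q$ norm among the variables $H_{ik}(X_i,X_k)$ and $H_{ik}(X_i,\tilde X_k)$. Our only standing assumptions are $\mathbf H_2<\infty$ and $s_n>0$.

Put $\hat H_{ik}(x)=EH_{ik}(x,X_k)$ and $\bar H_{ik}=E\hat H_{ik}(X_i)$. Up to a constant, $S_n$ equals $\sum_i\ell_i(X_i)+\sum_{i,k}R_{ik}(X_i,X_k)$, where

$$\ell_i=2\sum_k(\hat H_{ik}-\bar H_{ik}),\qquad R_{ik}(x,y)=H_{ik}(x,y)-\hat H_{ik}(x)-\hat H_{ki}(y)+\bar H_{ik}.$$

Each $R_{ik}$ is centred in either argument. The kernel is *degenerate* if every $\hat H_{ik}$ vanishes.

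Let $Q_1$ be the maximum of the quantile functions of the $\ell_i(X_i)$. Let $Q_2$ be the maximum of those of the $R_{ik}(X_i,X_k)$ and $R_{ik}(X_i,\tilde X_k)$. By Markov's inequality, $Q_1(u)/n+Q_2(u)\lesssim\mathbf H_qu^{-1/q}$. Define

$$M=\frac{\sqrt{nN}\,Q_1+nNQ_2}{s_n},\qquad\Lambda=\int M^2\min\big\{1,M\sqrt{N/n}\big\}\,du.$$

In particular,

$$\Lambda\le\int M^p(N/n)^{p/2-1}\,du,\qquad2\le p\le3.\tag{2}$$

Next we define the Gaussian counterpart of $W_n$. Let $\mathbb H$ be the $L^2$ space of the law of $X$. For $\mathbf x=(x_i)$ and $\mathbf y=(y_i)$, set

$$c(\mathbf x)=s_n^{-1}\sum_i\ell_i(x_i),\qquad A(\mathbf x,\mathbf y)=s_n^{-1}\sum_{i,k}R_{ik}(x_i,y_k).$$

Then $c\in\mathbb H$, and $A$ is a self-adjoint Hilbert–Schmidt integral operator on $\mathbb H$. Take an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_j$, and put $c_j=\langle c,e_j\rangle$. With independent standard normal $Z_j$, let

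$$W^*=\sum_j\big\{c_jZ_j+\lambda_j(Z_j^2-1)\big\}.$$

Its variance and its third and fourth cumulants are

$$\sigma^2=|c|^2+2\operatorname{tr}A^2,\qquad\kappa_3=6\langle c,Ac\rangle+8\operatorname{tr}A^3,\qquad\kappa_4=48\big(|Ac|^2+\operatorname{tr}A^4\big).$$

Finally, for degenerate kernels put

$$\Gamma^i_{kl}(x,y)=E\,H_{ik}(X_i,x)H_{il}(X_i,y),\qquad\bar\Gamma^2=n^{-3}\sum_{i,k,l}E\,\Gamma^i_{kl}(X_k,\tilde X_l)^2.$$

This is an average of Hall's original quantity and involves only marginal laws. Liu's $\mathbf\Gamma_{m,2}$ is the supremum of $\|\Gamma^{i,j}(X_k,\tilde X_l)\|_2$ over $\mathbf d(i,j)\le m<\mathbf d(k,l)$, where $\Gamma^{i,j}(x,y)=EH(X_i,x)H(X_j,y)$.

## 3 Theoretical results

### 3.1 General case

**Theorem 3.1.** *There is a universal constant $C$ such that*

$$C^{-1}\min\{1,|\kappa_3|+\kappa_4\}-C\Lambda\ \le\ d_W(W_n,Z)\ \le\ C\big(|\kappa_3|+\kappa_4+\Lambda\big).\tag{3}$$

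*Moreover, for every $h\in C^3(\mathbb R)$,*

$$|Eh(W_n)-Eh(W^*)|\le C\Lambda\big(\|h''\|_\infty+\|h'''\|_\infty\big).\tag{4}$$

Taking $h(w)=w^2$ gives $|\sigma^2-1|\lesssim\Lambda$. Also $\kappa_3^2\lesssim\sigma^2\kappa_4$ by Cauchy–Schwarz. Hence, if $\Lambda\to0$, then $W_n$ is asymptotically standard normal if and only if $\kappa_4\to0$. Otherwise (4) supplies the correct approximation. The theorem includes the mixed regime, in which both Hoeffding components contribute.

### 3.2 Non-degenerate case

**Corollary 3.2.** *Suppose $s_n\gtrsim n^{3/2}$ and put $Q=Q_1/n+Q_2$. Then*

$$d_W(W_n,Z)\lesssim\int NQ^2\min\{1,NQ/\sqrt n\}+\Big(\frac1n\int N^2Q^2\Big)^{1/2}.$$

*If $N(u)\lesssim u^{-\theta}$ and $\mathbf H_q\lesssim1$, this tends to zero when $\theta+2/q<1$, and is $O(n^{-1/2})$ when $2\theta+3/q<1$.*

With three moments in Example 2.1, the condition is $\alpha>3d$. Theorem 3.3 of Liu (2026) requires $\alpha>12d$.

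### 3.3 Degenerate case

Here $Q_1=0$ and $M=nNQ_2/s_n$. The cumulants can be bounded through Hall's quantity.

**Theorem 3.3.** *For a degenerate kernel and every $u\in(0,1)$,*

$$d_W(W_n,Z)\lesssim\Lambda+\frac{n^2}{s_n^2}N(u)^2\,\bar\Gamma+\int_0^uM^2.$$

**Corollary 3.4.** *Let $H$ be a degenerate kernel common to all pairs, with $s_n\asymp n$, $\mathbf H_2\gtrsim1$ and $\max_{i\ne k}EH(X_i,\tilde X_k)^2\lesssim1$. For all $m\ge1$ and $q\ge4$,*

$$d_W(W_n,Z)\lesssim n^2\mathbf H_q^2\,\beta(m)^{1-2/q}+\sqrt{\eta_m^7/n}\;\mathbf H_4^2+\eta_m^2\mathbf\Gamma_{m,2}.$$

For $q=4+\delta$, the first term is at most a constant times the square of the first term in (1). Since $d_W(W_n,Z)\le2$, the corollary implies (1). Using all radii together gives considerably more.

**Corollary 3.5.** *Let the kernel be degenerate, with $s_n\gtrsim n$.*

(i) *Suppose $N\le N_*$ and $Q_2\le Q_*$ for finite functions not depending on $n$, with $\int N_*^2Q_*^2<\infty$. Then $\Lambda\to0$, and $\bar\Gamma\to0$ implies $d_W(W_n,Z)\to0$.*

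(ii) *If $N(u)\lesssim u^{-\theta}$ and $\mathbf H_q\lesssim1$, then (i) applies when $2\theta+2/q<1$. When $7\theta/2+3/q<1$, we have $\Lambda=O(n^{-1/2})$.*

Thus polynomial mixing can give $\Lambda$ the same order as independence does, with no logarithmic loss. For large neighbourhoods, fourth moments yield a further gain.

**Theorem 3.6.** *For an $m$-dependent sample and a degenerate kernel,*

$$d_W(W_n,Z)\le C\,\frac{n^2}{s_n^2}\Big(\sqrt{\eta_m^5/n}\;\mathbf H_4^2+\eta_m^2\,\bar\Gamma\Big),$$

*where $C$ is universal.*

With bounded $\mathbf H_4$, the first term vanishes under $\eta_m=o(n^{1/5})$ if $s_n\asymp n$. If dependence inflates the variance to $s_n\asymp n\eta_m$, then $\eta_m=o(n)$ is enough.

### 3.4 Sharpness

**Proposition 3.7.** (a) *Let $2<q<\infty$ and $\alpha=2dq/(q-2)$. On cubes in $\mathbb Z^d$ there are samples and degenerate kernels with $\beta(r)\le2r^{-\alpha}$, $\mathbf H_q\lesssim1$, $s_n\asymp n$ and $\bar\Gamma\to0$, for which $W_n$ converges in law to $N(0,2/3)$.*

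(b) *Let $2<p\le4$, let $n/\eta\ge2$ be an integer, and suppose $\varrho=\eta^{3p/2-1}n^{1-p/2}\le1$. There is a sample of independent clusters of size $\eta$, and a degenerate kernel with $s_n\asymp n$, $\int Q_2^p\lesssim1$ and $\bar\Gamma$ arbitrarily small, such that $d_W(W_n,Z)\gtrsim\varrho$.*

Part (a) shows that the condition $2\theta+2/q<1$ is sharp for the statistic standardised by its variance. For $p\le3$, part (b) matches the upper bound from (2) in both $n$ and $\eta$. For $p=4$, it shows that normality can fail at $\eta\asymp n^{1/5}$.

## 4 Application: nonparametric specification test

Let $X_i=(\varepsilon_i,\xi_i)$ consist of a regression error and a regressor in $\mathbb R^\nu$, with $E[\varepsilon_i\mid\xi_i]=0$. The leading term of the specification statistic in Liu (2026, Section 4) has kernel

$$H(X_i,X_k)=B^{-1/2}\varepsilon_i\varepsilon_kK\big((\xi_i-\xi_k)/b\big),\qquad B=b^\nu<1.$$

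**Corollary 4.1.** *Let $K$ be bounded, symmetric and compactly supported. Suppose that the densities of $\xi_i$ and $\xi_i-\xi_k$, and the moments $E[|\varepsilon_i|^q\mid\xi_i]$ and $E[|\varepsilon_i\varepsilon_k|^q\mid\xi_i,\xi_k]$, are uniformly bounded over $i\ne k$. If $s_n\gtrsim n$, $N(u)\lesssim u^{-\theta}$ and $7\theta/2+3/q<1$, then*

$$d_W(W_n,Z)\lesssim(nB^{1+7\theta})^{-1/2}+B^{1/2-5\theta}.$$

Liu's analysis assumes geometric mixing, while this bound permits polynomial mixing. It concerns the statistic built from the true errors; we do not revisit estimation of the null model or of $s_n$.

## 5 Conclusion

One integral controls the error in replacing a mixing U-statistic by its Gaussian counterpart, whose third and fourth cumulants then govern normality. The resulting mixing threshold is sharp, as is the sparsity threshold for dependency graphs. We have not proved Theorem 3.6 for general mixing samples, and we do not know whether $7\theta/2+3/q<1$ is the weakest condition for an error of order $n^{-1/2}$.

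## Appendix A Proofs

We write $W=W_n$ and enlarge the probability space when needed. In A.1–A.3 the kernel is scaled so that $s_n=1$.

### A.1 Lemmas

Define the nonincreasing functions

$$a=\sqrt{nN}\,Q_2,\qquad g_0(u)=\Big(\int_u^1a(v)^2\frac{dv}v\Big)^{1/2},\qquad g=Q_1+g_0.$$

By Fubini's theorem,

$$\int_0^ug_0^2=\int a(v)^2\min\{1,u/v\}\,dv\ge\int_0^ua^2.\tag{5}$$

We use the Hardy–Littlewood inequality and the definition of $N$ in the forms

$$E|YY'|1_{\mathcal A}\le\int_0^{P(\mathcal A)}Q_YQ_{Y'},\qquad\sum_k\int_0^{\beta_{ik}}\psi\le\int N\psi\quad(\psi\ge0).$$

For nonincreasing $\gamma\ge0$, write $Y\prec\gamma$ if $\int_0^uQ_Y^2\le\int_0^u\gamma^2$ for all $u$. Equivalently, $E|Y|^21_{\mathcal A}\le\int_0^{P(\mathcal A)}\gamma^2$ for all events $\mathcal A$. By the Hardy–Littlewood–Pólya inequality, this implies

$$E\,\varphi(|Y|^2)1_{\mathcal A}\le\int_0^{P(\mathcal A)}\varphi(\gamma^2)\quad\text{for nondecreasing convex }\varphi\ge0.\tag{6}$$

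For a set $I$ of one or two nodes, let $I_u=\{l:\beta(\mathbf d(l,I))>u\}$, so that $|I_u|\le2N(u)$. A random set $\mathcal B$ is *local to $I$* if $P(\mathcal B\not\subset I_u)\le u$ for all $u$. In that case $P(l\in\mathcal B)\le\beta(\mathbf d(l,I))$.

**Lemma A.1.** *For $|I|\le2$ there is a copy $X'$ of $X$, independent of $X_I$, and a possibly empty random ball $\mathcal B$ around $I$, such that $X'=X$ outside $\mathcal B$ and*

$$P\big(\mathbf d(l,I)\ge r\text{ for some }l\in\mathcal B\big)\le\beta(r)\quad\text{for all }r.$$

*In particular, $\mathcal B$ is local to $I$.*

*Proof.* Goldstein's (1979) theorem couples two random sequences in a Polish space so that, for all $t$ simultaneously, the probability that their tails from position $t$ differ equals the total variation distance between the laws of those tails.

Let $0=r_1<\dots<r_T$ be the values of $\mathbf d(\cdot,I)$, and let $X^{(t)}$ collect the observations at distance $r_t$. Apply the theorem to $(X^{(1)},\dots,X^{(T)},X_I)$ and $(\tilde X^{(1)},\dots,\tilde X^{(T)},X_I)$. The last entries have the same law, so they agree almost surely in the coupling. The other entries of the second sequence therefore form a copy $X'$ independent of $X_I$. The tails from position $t$ differ with probability at most $\beta(r_t)$. Let $\mathcal B$ be the smallest ball containing all disagreements. ∎

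Define $v_k(y)\in\mathbb H$ by $v_k(y)(\mathbf x)=\sum_iR_{ik}(x_i,y)$.

**Lemma A.2.** *For any node $i$ and set $J$, both $\sum_{k\in J}R_{ik}(X_i,X_k)$ and $\sum_{k\in J}R_{ik}(\tilde X_i,X_k)$ are $\prec\sqrt{12}\,g_0$. Also $v_k(X_k)\prec\sqrt2\,a$.*

*Proof.* Let $G$ be the first sum. Fix $t\ge0$, and put $\phi(x)=\operatorname{sgn}(x)(|x|-t)_+$ and $\pi=P(|G|>t)$. For each $k\in J$, take $X',\mathcal B$ from Lemma A.1 with $I=\{k\}$, and let $G'$ be $G$ computed from $X'$. Then $E\,R_{ik}(X_i',X_k)\phi(G')=0$.

On $\{i\notin\mathcal B\}$, the difference $R_{ik}(X_i,X_k)\phi(G)-R_{ik}(X_i',X_k)\phi(G')$ is at most

$$|R_{ik}(X_i,X_k)|\sum_{l\in\mathcal B}\big(|R_{il}(X_i,X_l)|+|R_{il}(X_i',X_l')|\big)\,1\{|G|\vee|G'|>t\}.$$

On $\{i\in\mathcal B\}$, which has probability at most $\beta_{ik}$, we bound the two products separately. Summing over $k$ gives

$$\begin{aligned}\int_0^\pi Q_G(Q_G-t)=EG\phi(G)&\le2\sum_{k,l}\int_0^{\beta_{kl}\wedge2\pi}Q_2^2+2\sum_k\int_0^{\beta_{ik}}Q_2(Q_G-t)_+\\&\le4\int_0^\pi a^2+2\int_0^\pi a\,(Q_G-t),\end{aligned}$$

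where we used $NQ_2\le a$. Since $2ax\le2a^2+x^2/2$, it follows that $\int_0^\pi(Q_G^2-t^2)\le12\int_0^\pi a^2$.

Let $\Phi(u)=\int_0^uQ_G^2$. The choice $t=0$ gives $\Phi(1)\le12\int a^2$. The choice $t=Q_G(v)$ gives, almost everywhere,

$$-v^2\big(\Phi(v)/v\big)'=\Phi(v)-vQ_G(v)^2\le12\int_0^va^2.$$

Divide by $v^2$, integrate from $u$ to 1 and use (5). This yields $\Phi(u)\le12\int_0^ug_0^2$.

For the second sum, keep $\tilde X_i$ unchanged and independent of the couplings. The same proof applies, without the case $i\in\mathcal B$.

For the last claim it suffices to consider events $\mathcal A$ with $(X_k,1_{\mathcal A})$ independent of $\tilde X$. Then

$$E|v_k(X_k)|^21_{\mathcal A}=\sum_{i,j}E\,R_{ik}(\tilde X_i,X_k)R_{jk}(\tilde X_j,X_k)1_{\mathcal A}.$$

Apply Lemma A.1 to $\tilde X$ with $I=\{i\}$, independently of $(X_k,1_{\mathcal A})$. Replacing $\tilde X_j$ by its coupled version makes the summand zero. Hence the sum is at most $2\sum_{i,j}\int_0^{\beta_{ij}\wedge P(\mathcal A)}Q_2^2\le2\int_0^{P(\mathcal A)}a^2$. ∎

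**Lemma A.3.** *Let $\mathcal B$ be local to $I$, with $P(\mathcal B\ne\emptyset)\le\beta_0\le1$. Suppose $Y,Y',Y_l\prec g$ and $Q_{K_l}\le Q_2$ for all $l$. Then*

$$E|Y||Y'|\min\Big\{1,\sum_{l\in\mathcal B}|Y_l|\Big\}\lesssim\int_0^{\beta_0}g^2\min\{1,Ng\},\qquad E\sum_{l\in\mathcal B}|K_l||Y_l|\le4\int_0^{\beta_0}g^2\sqrt{N/n}.$$

*Proof.* Put $\pi_l=P(l\in\mathcal B)\le\beta_0$. If $u<\pi_l$, then $l\in I_u$.

For the first bound we may take $Y'=Y$. Let $u_*=\sup\{u:N(u)g(u)>1\}$, with $\sup\emptyset=0$. If $u_*\ge\beta_0$, the bound $E|Y|^21\{\mathcal B\ne\emptyset\}\le\int_0^{\beta_0}g^2$ suffices.

Otherwise fix $u_0\in(u_*,1)$ and put $\tau=1/N(u_0)$, so that $g\le\tau$ on $[u_0,1)$. The event $\mathcal B\not\subset I_{u_0}$ contributes at most $\int_0^{u_0}g^2$. Let $\vartheta(y)=y^2\min\{y,\tau\}$. For nonnegative numbers,

$$y^2\min\Big\{1,\sum_ly_l\Big\}\le y^21\{y>2\tau\}+2\sum_l\big(\vartheta(y)+\vartheta(y_l)\big).$$

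By (6),

$$E|Y|^21\{|Y|>2\tau\}\le\tfrac43E(|Y|^2-\tau^2)_+\le\tfrac43\int_0^{u_0}g^2.$$

The convex function $\varphi(x)=\frac32\int_0^x\min\{\sqrt v,\tau\}\,dv$ satisfies $\vartheta(y)\le\varphi(y^2)\le\frac32\vartheta(y)$. By (6) again, the remaining terms contribute at most

$$6\sum_{l\in I_{u_0}}\int_0^{\pi_l}\vartheta(g)\le12\int_0^{\beta_0}\min\{N,1/\tau\}\,g^2\min\{g,\tau\}\le12\int_0^{\beta_0}g^2\min\{1,Ng\}.$$

Let $u_0\downarrow u_*$ to conclude.

For the second bound, rank the nodes by distance from $I$. If $l$ has rank $\rho$, then $2N(u)\ge\rho$ for $u<\pi_l$, so $Q_2\le a\sqrt{2/(n\rho)}$ there. Cauchy–Schwarz and (5) give

$$E|K_l||Y_l|1\{l\in\mathcal B\}\le\sqrt{2/(n\rho)}\int_0^{\pi_l}g^2.$$

Now sum, using $\sum_{\rho\le2N}\rho^{-1/2}\le2\sqrt{2N}$. ∎

**Lemma A.4.** $n\int Ng^2\min\{1,Ng\}\lesssim\Lambda$.

*Proof.* Put $\Psi(u,x)=N(u)x^2\min\{1,N(u)x\}$, so that $\Lambda=n\int\Psi(u,Q_1+a)$. Since $\Psi(u,tx)\le t^3\Psi(u,x)$ for $t\ge1$, it suffices to prove $\int\Psi(u,g_0)\lesssim\int\Psi(u,a)$.

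Extend $a$ by zero to $[1,\infty)$. Then $g_0(u)^2\le\sum_{k\ge0}a(2^ku)^2$, so $g_0(u)\lesssim\max_k2^{k/8}a(2^ku)$. Let $v=2^ku<1$ and $t=2^{k/8}$. If $ta(v)>a(u)$, then monotonicity of $Q_2$ gives $N(u)/N(v)\le a(u)^2/a(v)^2<t^2$, and hence $\Psi(u,ta(v))\le t^7\Psi(v,a(v))$. Consequently

$$\Psi(u,g_0(u))\lesssim\Psi(u,a(u))+\sum_{k:\,2^ku<1}2^{7k/8}\,\Psi\big(2^ku,a(2^ku)\big).$$

Integration produces the convergent series $\sum_k2^{-k/8}$. ∎

**Lemma A.5.** *Let $\psi_k=\psi_k(X_k)\prec\gamma$ be centred and Hilbert-space valued. Let $\Sigma$ be the covariance operator of $\sum_k\psi_k$, and $\Sigma_0=\sum_kE\psi_k\otimes\psi_k$. Then, for $0<u<1$,*

$$\operatorname{tr}\Sigma\le2n\int N\gamma^2,\qquad\|\Sigma\|_{HS}\le N(u)\|\Sigma_0\|_{HS}+2n\int_0^uN\gamma^2.$$

*Proof.* Lemma A.1 with $I=\{k\}$ gives $E\psi_k\otimes\psi_l=E\,\psi_k\otimes(\psi_l-\psi_l(X_l'))1\{l\in\mathcal B\}$. The trace norm of this operator is at most $2\int_0^{\beta_{kl}}\gamma^2$, which proves the first claim.

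Split $\Sigma=\Sigma'+\Sigma''$ according to whether $\beta_{kl}>u$ or not. Then $\|\Sigma''\|_{HS}\le2n\int_0^uN\gamma^2$. Also $\Sigma'\le N(u)\Sigma_0$ as quadratic forms, by $2xy\le x^2+y^2$. Since $\Sigma\ge0$,

$$\|\Sigma\|_{HS}^2\le N(u)\operatorname{tr}(\Sigma\Sigma_0)+\operatorname{tr}(\Sigma\Sigma'').$$

Apply Cauchy–Schwarz. ∎

### A.2 Approximate integration by parts

Put $\mu=EA(X,X)$ and

$$U=A(X,X)-\mu,\qquad L=c(X),\qquad V=A(X,\cdot)=\sum_kv_k(X_k).$$

Then $W=U+L$, $EV=0$ and $EV\otimes V=A^2$. In $\mathbb K=\mathbb R^2\times\mathbb H$, let

$$\mathbf Y=(U,L,V),\qquad\tilde G=\big(V(\tilde X),c(\tilde X),A(\tilde X,\cdot)\big),\qquad\tilde D=\big(2V(\tilde X),c(\tilde X),A(\tilde X,\cdot)\big).$$

**Proposition A.6.** *If $F:\mathbb K\to\mathbb K$ has a derivative $F'$ that is bounded by 1 and 1-Lipschitz in operator norm, then*

$$E\langle\mathbf Y,F(\mathbf Y)\rangle=E\langle\tilde G,F'(\mathbf Y)\tilde D\rangle+O(\Lambda).$$

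*Proof.* **Step 1: deterministic bounds.** For a configuration $x_J$ on $J\subset\mathcal I$, define

$$\mathbf Y(x_J)=\Big(\sum_{k,l\in J}R_{kl}(x_k,x_l)-\mu,\ \sum_{k\in J}\ell_k(x_k),\ \sum_{k\in J}v_k(x_k)\Big),$$

$$G_i(y;x_J)=\Big(\sum_{k\in J}R_{ik}(y,x_k),\ \ell_i(y),\ v_i(y)\Big).$$

Let $D_i$ be $G_i$ with its first coordinate doubled. Then

$$\sum_iG_i(X_i;X)=\mathbf Y+(\mu,0,0),\qquad\mathbf Y(x_{J\cup\{j\}})-\mathbf Y(x_J)=D_j(x_j;x_J)\quad(j\notin J).$$

With $F_1$ the first coordinate of $F$, put

$$\phi_i(y;x_J)=\langle G_i(y;x_J),F(\mathbf Y(x_J))\rangle,$$

$$\psi_{ij}(y,y';x_J)=R_{ij}(y,y')F_1(\mathbf Y(x_J))+\langle G_i(y;x_J),F'(\mathbf Y(x_J))D_j(y';x_J)\rangle.$$

For $j\notin J$, Taylor's formula gives

$$|\phi_i(y;x_{J\cup\{j\}})-\phi_i(y;x_J)-\psi_{ij}(y,x_j;x_J)|\le|R_{ij}||D_j|+2|G_i||D_j|\min\{1,|D_j|\}.\tag{7}$$

If a circle denotes evaluation at another configuration with the same $y,y'$, then

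$$\begin{aligned}|\psi_{ij}-\psi_{ij}^\circ|\le{}&|R_{ij}||\mathbf Y-\mathbf Y^\circ|+2|G_i||D_j|\min\{1,|\mathbf Y-\mathbf Y^\circ|\}\\&+|G_i-G_i^\circ||D_j|+|G_i^\circ||D_j-D_j^\circ|.\end{aligned}\tag{8}$$

Order the nodes by distance from $\{i,j\}$, and let $J^{>l}$ consist of the nodes of $J$ after $l$. For any ball $\mathcal B$ around $\{i,j\}$,

$$\mathbf Y(x_J)-\mathbf Y(x_{J\setminus\mathcal B})=\sum_{l\in J\cap\mathcal B}D_l(x_l;x_{J^{>l}}),\qquad|G_i(y;x_J)-G_i(y;x_{J\setminus\mathcal B})|\le\sum_{l\in J\cap\mathcal B}|R_{il}(y,x_l)|.\tag{9}$$

The second bound holds for $D_j$ with a factor 2. The sets $J^{>l}$ do not depend on $\mathcal B$, so Lemma A.2 applies to these summands even when $\mathcal B$ is random.

**Step 2: telescoping.** Fix $i$ and list the nodes by distance from $i$. For each $j$, let $J$ be the set of nodes after $j$ in this list. Since $E\phi_i(X_i;X_\emptyset)=0$,

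$$E\phi_i(X_i;X)=\sum_jE\big[\phi_i(X_i;X_{J\cup\{j\}})-\phi_i(X_i;X_J)\big].$$

Fix $j$, put $r=\mathbf d(i,j)$, and let $O=\{l:\mathbf d(l,\{i,j\})>r\}\subset J$. The $j$th summand equals $E\psi_{ij}(X_i,X_j;\tilde X)+T_1+T_2+T_3$, where

$$\begin{aligned}T_1&=E\big[\phi_i(X_i;X_{J\cup\{j\}})-\phi_i(X_i;X_J)-\psi_{ij}(X_i,X_j;X_O)\big],\\T_2&=E\big[\psi_{ij}(X_i,X_j;X_O)-\psi_{ij}(X_i,X_j;\tilde X_O)\big],\\T_3&=E\big[\psi_{ij}(X_i,X_j;\tilde X_O)-\psi_{ij}(X_i,X_j;\tilde X)\big].\end{aligned}$$

For $T_1$ and $T_3$, suppose first that $j\ne i$. Take $X'$ from Lemma A.1 with $I=\{i\}$, with $(X,X')$ independent of $\tilde X$. Both integrands are centred in $X_i$ when their other arguments are held fixed. Their expectations therefore vanish if $X_{J\cup\{j\}}$ is replaced by $X'_{J\cup\{j\}}$. This replacement has an effect only on an event $\mathcal A$ with $P(\mathcal A)\le\beta_{ij}$. So it suffices to bound the original and the modified integrands on $\mathcal A$. If $j=i$, make no replacement and let $\mathcal A$ be the whole space.

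The random set equal to $\mathcal I\setminus O$ on $\mathcal A$, and empty otherwise, is local to $I=\{i,j\}$. Indeed, it lies in $I_u$ when $u<\beta_{ij}$, and $P(\mathcal A)\le u$ otherwise. By (7)–(9), the integrands on $\mathcal A$ are bounded by a fixed number of expressions of the two forms in Lemma A.3.

For $T_2$, take $X',\mathcal B$ from Lemma A.1 with $I=\{i,j\}$, and use $X'$ in place of $\tilde X$. The two configurations agree on $O\setminus\mathcal B$. The set $O\cap\mathcal B$ is local, and it is nonempty with probability at most $\beta_{ij}$. Thus (8) and (9) again reduce the bound to Lemma A.3.

In each row sum that occurs, the first argument either belongs to the same sample as the other arguments or is independent of that sample. Hence every $G$ and $D$ is $\prec Cg$, by Lemma A.2 and (5). Every single kernel value has quantile function at most $Q_2$. We conclude that

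$$|T_1|+|T_2|+|T_3|\lesssim\int_0^{\beta_{ij}}g^2\big(w+\sqrt{N/n}\big),\qquad w=\min\{1,Ng\}.$$

Interchanging $X$ and $\tilde X$ shows that

$$\sum_{i,j}E\psi_{ij}(X_i,X_j;\tilde X)=\mu EF_1(\mathbf Y)+E\langle\tilde G,F'(\mathbf Y)\tilde D\rangle.$$

The term containing $\mu$ cancels. This proves the proposition with error $O(\mathcal E)$, where

$$\mathcal E=\int\hat M^2\big(w+\sqrt{N/n}\big),\qquad\hat M=\sqrt{nN}\,g.$$

**Step 3: $\mathcal E\lesssim\Lambda$.** Apply what we have proved to $F(u,l,v)=(u+l,u+l,0)$. This gives $1=\sigma^2+O(\mathcal E)$. We have $\mathcal E\le2\int\hat M^2$, and $\sigma^2=EL^2+2E|V|^2\lesssim\int\hat M^2$ by Lemma A.5. Hence $\int\hat M^2\gtrsim1$.

Since $w=\min\{1,\hat M\sqrt{N/n}\}$, considering $\hat M\ge1$ and $\hat M<1$ separately gives $\hat M^2\sqrt{N/n}\le(1+\hat M^2)w$. Both $w$ and $\hat M$ are nonincreasing, so Chebyshev's integral inequality gives $\int w\int\hat M^2\le\int\hat M^2w$. Therefore $\mathcal E\lesssim\int\hat M^2w\lesssim\Lambda$, by Lemma A.4. ∎

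### A.3 Proof of Theorem 3.1

**Proof of (4).** Let $z$ be an isonormal Gaussian process on $\mathbb H$, independent of $(X,\tilde X)$, with $Z_j=z(e_j)$. Put $U^*=\sum_j\lambda_j(Z_j^2-1)$. With $t=\sin\omega$ and $t'=\cos\omega$, define

$$W_\omega=t^2U+tL+2tt'z(V)+t'z(c)+t'^2U^*,\qquad\Xi=c+2tV+2t'\sum_j\lambda_jZ_je_j.$$

Then $W_0=W^*$, $W_{\pi/2}=W$, and

$$\frac d{d\omega}Eh(W_\omega)=t'\,Eh'(W_\omega)\{2tU+L+2t'z(V)\}-t\,Eh'(W_\omega)\{z(c+2tV)+2t'U^*\}.$$

The gradient of $W_\omega$ in $(Z_j)$ is $t'\Xi$. By Gaussian integration by parts, the second expectation equals $t'Eh''(W_\omega)|\Xi|^2$.

The first expectation is $E\langle\mathbf Y,F(\mathbf Y)\rangle$, where $F$ is defined by

$$\langle y',F(y)\rangle=E\Big[\{2ty_1'+y_2'+2t'z(y_3')\}\,h'\big(t\{ty_1+y_2+2t'z(y_3)\}+t'z(c)+t'^2U^*\big)\Big].$$

By Hölder's inequality, $F'$ has norm $O(\|h''\|_\infty)$ and Lipschitz constant $O(\|h'''\|_\infty)$. The first braced expression at $y'=\tilde G$ and the second at $y=\tilde D$ both equal $\Xi(\tilde X)$. By Proposition A.6, the first expectation is therefore $tEh''(W_\omega)|\Xi|^2$, up to the error in (4). The main terms cancel, and integration over $\omega$ proves (4).

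If $\Lambda$ exceeds a fixed positive constant, (3) is trivial. Since $|\sigma^2-1|\lesssim\Lambda$, we assume from now on that $\sigma^2\le2$. In particular $|c|^2\le2$ and $|\lambda_j|\le1$.

**Upper bound in (3).** Put $\delta(v)=\langle v,3c+2v\rangle-2\operatorname{tr}A^2$. Then $E\delta(V)=0$, $\nabla\delta=3c+4v$, and $\langle c+v,c+2v\rangle=\sigma^2+\delta(v)$.

For a scalar function $f(w,v)$ evaluated at $w=u+l$, Proposition A.6 with $F=(f,f,0)$ gives

$$E\,Wf=E\big[(\sigma^2+\delta)\partial_wf+\langle A(c+V),\nabla_vf\rangle\big]+O(\Lambda).\tag{10}$$

For $b\in\mathbb H$ and bounded self-adjoint $B$, the choice $F=(0,0,f\cdot(b+Bv))$ gives

$$\operatorname{Cov}\big(\langle V,b+BV\rangle,f\big)=E\big\langle A(b+BV),\,(c+2V)\partial_wf+A\nabla_vf\big\rangle+O(\Lambda).\tag{11}$$

Here $f=f(W,V)$ and $\delta=\delta(V)$. The cutoffs below ensure that $F'$ is bounded and Lipschitz with universal constants, because $|\delta(v)|\le2$ implies $|v|\le C$. We also use $|Ac|^2+E|AV|^2=\kappa_4/48$.

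Let $\rho$ be smooth and nondecreasing, equal to the identity on $[-1,1]$, and constant on each side of $[-2,2]$. By (11),

$$E\delta\rho(\delta)=E\rho'(\delta)\langle A(3c+2V),A(3c+4V)\rangle+O(\Lambda).$$

Therefore

$$E\min\{\delta^2,|\delta|\}\lesssim\kappa_4+\Lambda.\tag{12}$$

For 1-Lipschitz $h$, the bounded solution of $f_0'-wf_0=h-Eh(Z)$ has $f_0$, $f_0'$ and the Lipschitz constant of $f_0'$ bounded by 2 (Ross, 2011, Lemma 2.5). Let $f_1$ solve the same equation with $f_0'$ in place of $h$. By (10) and $E\delta=0$,

$$Eh(W)-Eh(Z)=-E\delta f_0'(W)+O(\Lambda)=E\,\delta\,\{Wf_1(W)-f_1'(W)\}+O(\Lambda).$$

The expression in braces equals $Ef_0'(Z)-f_0'(W)$ and is bounded. Let $\chi$ be smooth, equal to the identity on $[-1,1]$, and zero outside $[-2,2]$. By (12), replacing $\delta$ by $\chi(\delta)$ costs $O(\kappa_4+\Lambda)$. Now (10) with $f=f_1(w)\chi(\delta(v))$ gives

$$E\chi(\delta)\{Wf_1-f_1'\}=E(\sigma^2-1+\delta)\chi(\delta)f_1'+E\,p(V)f_1\chi'(\delta)+O(\Lambda),$$

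where

$$p(v)=\langle A(c+v),3c+4v\rangle=3\langle c,Ac\rangle+\langle v,7Ac+4Av\rangle.$$

The first term is $O(\kappa_4+\Lambda)$ by (12). For the second, note that $Ep(V)=\kappa_3/2$. Apply (11) with $b=7Ac$, $B=4A$ and $f=f_1(w)\chi'(\delta(v))$. Up to $O(\Lambda)$, the covariance of $p(V)$ and $f$ is

$$E\big\langle A(7c+4V),\ f_1'\chi'(\delta)A(c+2V)+f_1\chi''(\delta)A^2(3c+4V)\big\rangle=O(\kappa_4).$$

This proves the upper bound.

**Lower bound in (3).** The Gaussian integral gives $Ee^{iW^*/2}=e^{-\sigma^2/8+\zeta}$, with

$$\operatorname{Re}\zeta=\sum_j\Big\{\frac{\lambda_j^2-\log(1+\lambda_j^2)}4+\frac{c_j^2\lambda_j^2}{8(1+\lambda_j^2)}\Big\},\qquad\operatorname{Im}\zeta=\sum_j\Big\{\frac{\arctan\lambda_j-\lambda_j}2-\frac{c_j^2\lambda_j}{8(1+\lambda_j^2)}\Big\}.$$

Hence $\operatorname{Re}\zeta\asymp\kappa_4$ and $\operatorname{Im}\zeta=-\kappa_3/48+O(\kappa_4)$. Both have modulus at most $\sigma^2/8\le1/4$. It follows that

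$$|\kappa_3|+\kappa_4\lesssim|\zeta|\lesssim|Ee^{iW^*/2}-e^{-\sigma^2/8}|\lesssim d_W(W,Z)+\Lambda,$$

where the last step uses (4) and $|\sigma^2-1|\lesssim\Lambda$. ∎

### A.4 Non-degenerate and degenerate U-statistics

As above, we may assume $\sigma^2\le2$ when applying (3).

*Proof of Corollary 3.2.* Since $N\le n$, we have $M\lesssim\sqrt N\,Q$, so $\Lambda$ is bounded by the first term. Lemmas A.2 and A.5 give $\operatorname{tr}A^2\le4n^2s_n^{-2}\int N^2Q_2^2$. Also $|\kappa_3|+\kappa_4\lesssim\max_j|\lambda_j|\le(\operatorname{tr}A^2)^{1/2}$. The remaining claims follow from $Q(u)\lesssim u^{-1/q}$, $N\le n$ and dominated convergence. ∎

*Proof of Theorem 3.3.* Scale so that $s_n=1$. Since $c=0$, we have $|\kappa_3|+\kappa_4\lesssim\|A^2\|_{HS}$. It remains to show

$$\|A^2\|_{HS}\le N(u)^2n^2\bar\Gamma+6\int_0^uM^2.\tag{13}$$

Let $P_k$ be the law of $X_k$. Define $T:\bigoplus_kL^2(P_k)\to\mathbb H$ by $Tf=\sum_kE[v_k(X_k)f_k(X_k)]$. Then $TT^*=\sum_kEv_k\otimes v_k$, so Lemmas A.2 and A.5 give

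$$\|A^2\|_{HS}\le N(u)\|TT^*\|_{HS}+4\int_0^uM^2.$$

The operator $T^*T$ has the same Hilbert–Schmidt norm as $TT^*$. It is the covariance operator of $\sum_i\psi_i$, where $\psi_i=(H_{ik}(X_i,\cdot))_k\prec\sqrt n\,Q_2$. Furthermore,

$$\Big\|\sum_iE\psi_i\otimes\psi_i\Big\|_{HS}^2=\sum_{k,l}\Big\|\sum_i\Gamma^i_{kl}(X_k,\tilde X_l)\Big\|_2^2\le n^4\bar\Gamma^2.$$

A second use of Lemma A.5 gives $\|T^*T\|_{HS}\le N(u)n^2\bar\Gamma+2n^2\int_0^uNQ_2^2$. Since $N$ is nonincreasing, (13) follows. ∎

*Proof of Corollary 3.4.* Write $\eta=\eta_m$, $\beta=\beta(m)$, and $\varrho$ for the claimed bound. We may assume $\varrho$ is small.

First delete the terms with $\mathbf d(i,k)\le m$. In the variance of their sum, $O(n\eta^3)$ quadruples have their two pairs within distance $m$ of each other. There are at most $n^2\eta^2$ other quadruples, and Lemma A.1 with Hölder's inequality bounds each of their covariances by $2\mathbf H_q^2\beta^{1-2/q}$. Thus the variance is

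$$O\big(n\eta^3\mathbf H_2^2+n^2\eta^2\mathbf H_q^2\beta^{1-2/q}\big)=O(n^2\varrho^2).$$

The deletion therefore changes $W$ by $O(\varrho)$ in $L^2$ and preserves $s_n\asymp n$.

For the remaining pairs, $P(|H(X_i,X_k)|>t)\le Ct^{-2}+\beta$. Hence for $u\ge2\beta$ we have $N(u)\le\eta$ and $Q_2(u)\lesssim\min\{u^{-1/2},\mathbf H_4u^{-1/4}\}$. The cube of this minimum has integral $O(\mathbf H_4^2)$. Therefore

$$\int_{2\beta}^1M^3\sqrt{N/n}\lesssim\sqrt{\eta^7/n}\;\mathbf H_4^2,\qquad\int_0^{2\beta}M^2\lesssim n^2\mathbf H_q^2\beta^{1-2/q}.$$

Each $\|\Gamma^i_{kl}(X_k,\tilde X_l)\|_2$ is bounded, by Cauchy–Schwarz. So $\bar\Gamma^2\le\mathbf\Gamma_{m,2}^2+C\eta/n$. Apply Theorem 3.3 with $u\downarrow2\beta$. ∎

*Proof of Corollary 3.5.* We have $M\lesssim N_*Q_*$, so $\Lambda\to0$ by dominated convergence. In Theorem 3.3, let $n\to\infty$ and then $u\downarrow0$. For (ii), use $Q_2(u)\lesssim u^{-1/q}$, and (2) with $p=3$. ∎

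### A.5 Dependency graphs

Write $\eta=\eta_m$, and $i\sim j$ if $\mathbf d(i,j)\le m$. Let $\mathcal N_I$ be the set of nodes within distance $m$ of $I$. For $r\le4$, each node belongs to $O(\eta^{r-1})$ $r$-tuples that are connected under $\sim$.

**Lemma A.7.** *Let $(Y_i)$ be centred and $m$-dependent. Put $S=\sum_iY_i$ and $\mathcal L=\eta^3\sum_iEY_i^4$. Then $|ES^3|\lesssim(\mathcal L\,ES^2)^{1/2}$.*

*Proof.* It suffices to prove $|ES^3|\lesssim ES^2+\mathcal L$, because we may then multiply all $Y_i$ by a constant and optimise. With $S_I=\sum_{l\in\mathcal N_I}Y_l$, independence gives

$$ES^3=\sum_iEY_i\{S^2-(S-S_i)^2\}=\sum_i\sum_{j\sim i}EY_iY_j(2S_{ij}-S_i).\tag{14}$$

Suppose first that $|Y_i|\le2/\eta$, so that $|S_I|\le6$ when $|I|\le3$. Let $E_*[\,\cdot\,]=E[\,\cdot\;e^S]/Ee^S$. Since $S-S_I$ is independent of $Y_I$, we have $E_*Y_l^4\le e^4EY_l^4$. For the same reason, $E_*[\xi e^{-S_I}]=0$ for every centred function $\xi$ of $Y_I$.

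Let $\xi_{ij}$ and $\xi_{ijl}$ be the centred versions of $Y_iY_j$ and $Y_iY_jY_l$. Expanding $e^{-S_I}$ gives

$$\begin{aligned}E_*Y_i&=E_*Y_i(S_i-S_i^2/2)+O(E_*|Y_iS_i^3|),\\E_*\xi_{ij}&=E_*\xi_{ij}S_{ij}+O(E_*|\xi_{ij}|S_{ij}^2),\\E_*\xi_{ijl}&=O(E_*|\xi_{ijl}S_{ijl}|),\qquad E_*Y_l=O(E_*|Y_lS_l|).\end{aligned}$$

Substitute the last two lines into the first, and sum over $i$. By Hölder's inequality, the total remainder is at most a constant times the sum of $\|Y_i\|_4\|Y_j\|_4\|Y_k\|_4\|Y_l\|_4$ over connected quadruples. By the arithmetic–geometric mean inequality, this is $O(\mathcal L)$. Using (14), we get

$$E_*S=ES^2+\tfrac12ES^3+O(\mathcal L).$$

But $ESe^S=ES(e^S-1)\ge0$. Hence $-ES^3\le2ES^2+C\mathcal L$, and the same holds for $-S$.

In general, let $Y_i'$ be the centred version of $Y_i1\{|Y_i|\le1/\eta\}$, with sum $S'$. Then $\|Y_i'\|_4\le2\|Y_i\|_4$ and $\|Y_i-Y_i'\|_2\le\eta\|Y_i\|_4^2$. Consequently $E(S-S')^2\le\mathcal L$. Only connected triples contribute to third moments, so

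$$|ES^3-ES'^3|\lesssim\eta\sum_{(i,j,l)\text{ connected}}\|Y_i\|_4^2\|Y_j\|_4\|Y_l\|_4\lesssim\mathcal L.$$

The bounded case applied to $S'$ completes the proof. ∎

*Proof of Theorem 3.6.* Scale so that $s_n=1$. Put $\gamma=\mathbf H_4$, $b=\sqrt{n\eta}\,\gamma$ and $\epsilon=\sqrt{n\eta^3}\,b^2$. We must show $d_W(W,Z)\lesssim\epsilon+n^2\eta^2\bar\Gamma$, and may assume $\epsilon$ is small.

The covariance of two kernel values vanishes if one of the four indices is farther than $m$ from the other three. Thus $1\lesssim n^2\eta^2\gamma^2$, which gives $\eta b\lesssim\epsilon$. The sum over pairs $i\sim k$ has variance $O(n\eta^3\gamma^2)=O(\eta^2b^2)$. Deleting these pairs and restandardising therefore costs $O(\epsilon)$, and increases $\gamma$ and $\bar\Gamma$ by at most a bounded factor. So assume $H_{ik}=0$ for $i\sim k$.

Put $y_i=\sum_kH_{ik}(X_i,X_k)$ and $\tilde y_i=\sum_kH_{ik}(\tilde X_i,X_k)$. Then $W=\sum_iy_i$ and $V(\tilde X)=\sum_i\tilde y_i$. In the expansion of $Ey_i^4$ or $E\tilde y_i^4$, each summation index must be within distance $m$ of another one. This leaves $O(n^2\eta^2)$ terms, so $\|y_i\|_4+\|\tilde y_i\|_4\lesssim b$. By Jensen's inequality, $E|v_k(X_k)|^4\lesssim b^4$ as well.

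For $|I|\le3$, let $y_i^I$ and $\tilde y_i^I$ be the sums restricted to $k\notin\mathcal N_I$. Let $W^I$ be the sum over pairs with both indices outside $\mathcal N_I$, and put $\Delta_I=2\sum_{l\in\mathcal N_I}y_l$. Since $\eta\gamma\le b$,

$$\|y_i-y_i^I\|_4+\|\tilde y_i-\tilde y_i^I\|_4\lesssim\eta\gamma,\qquad\|W-W^I-\Delta_I\|_4\lesssim\eta^2\gamma,\qquad\|W-W^I\|_4\lesssim\eta b.\tag{15}$$

Independence gives two exact facts. First, $((y_i^I)_{i\in I},W^I)$ and $((\tilde y_i^I)_{i\in I},W^I)$ have the same law. Second, $y_l$ has mean zero given $\tilde X$ and the observations outside $\mathcal N_l$.

Let $\|f'\|_\infty,\|f''\|_\infty\le2$, and put $r=b\gamma+\eta b^4\|f'''\|_\infty$. Use the two facts at $W^I$, expand around $W$, and apply (15), Hölder's inequality and $\eta b\lesssim1$. The choices $I=\{i\}$, $\{i,j\}$, $\{i,j,l\}$ and $\{l\}$ give, in turn,

$$\begin{aligned}Ey_if(W)&=Ey_i\{\Delta_if'(W)-\tfrac12\Delta_i^2f''(W)\}+O(\eta^2r),\\E(y_iy_j-\tilde y_i\tilde y_j)f'(W)&=E(y_iy_j-\tilde y_i\tilde y_j)\Delta_{ij}f''(W)+O(\eta r),\\E(y_iy_jy_l-\tilde y_i\tilde y_j\tilde y_l)f''(W)&=O(r),\\E\,\tilde y_i\tilde y_jy_lf''(W)&=O(r).\end{aligned}$$

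Given $X$, the $\tilde y_i$ are centred and $m$-dependent, and their sum has variance $|V|^2$. Let $\Theta$ be its conditional third moment. Substitute the last three lines into the first, sum over $i$, and use (14). Since $n\eta^2r=\epsilon+\epsilon^2\|f'''\|_\infty$, we obtain

$$EWf(W)=2E|V|^2f'(W)+2E\,\Theta f''(W)+O\big(\epsilon+\epsilon^2\|f'''\|_\infty\big).\tag{16}$$

Taking $f(w)=w$ gives $2E|V|^2=1+O(\epsilon)$. Lemma A.7, applied conditionally, and Cauchy–Schwarz give

$$E|\Theta|\lesssim\big(E|V|^2\cdot n\eta^3b^4\big)^{1/2}\lesssim\epsilon.$$

Next expand $E|V|^4=\sum E\langle v_i,v_j\rangle\langle v_k,v_l\rangle$. A disconnected quadruple has an isolated index or splits into two independent pairs. Its term is therefore the same as for Gaussian vectors with the same covariances. For those Gaussian vectors, the squared norm of the sum has variance $2\operatorname{tr}A^4$. Hence

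$$\operatorname{Var}|V|^2=2\operatorname{tr}A^4+O(n\eta^3b^4)\lesssim n^4\eta^4\bar\Gamma^2+\epsilon^2,$$

where we used (13) with $u\downarrow0$.

Finally, smooth a 1-Lipschitz test function at scale $\epsilon$. This costs $O(\epsilon)$ and produces $h$ with $\|h'\|_\infty\le1$ and $\|h''\|_\infty\lesssim1/\epsilon$. The solution of Stein's equation satisfies $\|f'''\|_\infty\le2\|h''\|_\infty$ (Daly, 2008). By (16),

$$d_W(W,Z)\lesssim E\big|1-2|V|^2\big|+E|\Theta|+\epsilon\lesssim n^2\eta^2\bar\Gamma+\epsilon.\qquad∎$$

### A.6 Proof of Proposition 3.7

Let $Y_i$ and $Y'_t$ be independent standard Gaussian vectors in $\mathbb R^\nu$, and let $H_0(y,y')=\nu^{-1/2}\langle y,y'\rangle$. On independent arguments, $H_0$ has variance 1, and each of its moments is bounded uniformly in $\nu$. As $\nu\to\infty$, its values on distinct pairs converge jointly to independent standard normals, by the multivariate central limit theorem.

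(a) Take a cube of $n$ points with the maximum distance. Put $\nu=n$ and $\pi=n^{-\alpha/d}$, so that $\pi^{1-2/q}=n^{-2}$. Let $\zeta\in\{0,\pm1\}$ be symmetric and independent of the $Y_i$, with $P(\zeta\ne0)=\pi$. Set $X_i=(Y_i,\zeta)$ and

$$H\big((y,t),(y',t')\big)=H_0(y,y')+\pi^{-1/q}tt'.$$

The kernel is degenerate, $\mathbf H_q\lesssim1$, and $\bar\Gamma\le\nu^{-1/2}+n^{-2}$. For $0<r<n^{1/d}$ we have $\beta(r)\le2\pi\le2r^{-\alpha}$, and $\beta(r)=0$ for larger $r$.

The $H_0$ part of $S_n$ has variance $2n(n-1)$ and is asymptotically normal by Corollary 3.5. The other part, $n(n-1)\pi^{-1/q}\zeta^2$, is independent of it and has variance $(1+o(1))n^2$. That part vanishes with probability tending to one and has mean $o(n)$. So $s_n^2\sim3n^2$, and $W$ converges in law to $N(0,2/3)$.

(b) Let $K=n/\eta$, $\lambda=n^{1/2}\eta^{-3/2}$ and $\pi=\lambda^{-p}=\varrho/K$. Give cluster $t$ an independent Bernoulli$(\pi)$ variable $\zeta_t$, and set $X_i=(Y_i,Y_t',\zeta_t)$ for its members. For $i$ in cluster $t$ and $k$ in cluster $t'$, let

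$$H_{ik}=H_0(Y_i,Y_k)+\lambda(\zeta_t+\zeta_{t'})H_0(Y_t',Y_{t'}')\,1\{t\ne t'\}.$$

Adding the cluster label to $X_i$ makes this a single kernel. It is degenerate, and $\bar\Gamma=O(\nu^{-1/2})$ for fixed $n$ and $\eta$. The function $Q_2$ is the maximum of two quantile functions, and $\lambda^p\pi=1$. Hence $\int Q_2^p\lesssim1$.

Let $J=\sum_t\zeta_t$. As $\nu\to\infty$, $W$ converges in law to $\sqrt\tau Z$, where $\tau$ is independent of $Z$, $E\tau=1$, and

$$s_n^2\,\tau=2n(n-1)+4n^2J(K+J-2)/K.$$

Thus $n^2\le s_n^2\le10n^2$. The values of $\tau$ at $J=0$ and $J=1$ differ by at least $1/5$. Both events have probability at least $\varrho/4$, so $P(|\tau-1|\ge1/10)\ge\varrho/4$. By strict convexity,

$$E\cos(\sqrt\tau Z)-E\cos Z=E\big[e^{-\tau/2}-e^{-1/2}+\tfrac12e^{-1/2}(\tau-1)\big]\gtrsim\varrho.$$

Since the cosine is 1-Lipschitz, the claim holds for all large $\nu$. ∎

### A.7 Proof of Corollary 4.1

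Under both the joint and the product law, the kernel is nonzero with probability $O(B)$ and has $L^q$ norm $O(B^{1/q-1/2})$. Hence

$$M(u)\lesssim B^{1/q-1/2}u^{-\theta-1/q}\,1\{u\le CB\}.$$

Inequality (2) with $p=3$ gives $\Lambda\lesssim(nB^{1+7\theta})^{-1/2}$.

Also $|\Gamma^i_{kl}(X_k,\tilde X_l)|\lesssim|\varepsilon_k\tilde\varepsilon_l|\,1\{|\xi_k-\tilde\xi_l|\le Cb\}$, so $\bar\Gamma\lesssim B^{1/2}$. Take $u=B^{5/2}$ in Theorem 3.3. Its last two terms are $O(B^{1/2-5\theta})$ and $O(B^{3/2-3/q-5\theta})$. Since $q>3$, the first dominates. ∎
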